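\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nn}{\mathbf n}
\newcommand{\ee}{\mathbf e}

\title{Mean-square order $3/2$ for the states of discretized non-smooth optimal control problems with regular switching curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study piecewise constant discretizations of control problems for the Poisson equation whose optimal control has jumps. Integer-valued controls are the main example. We assume that the desired state is smooth, that the switching set stays away from the boundary, and that the gradient of the adjoint does not vanish on it. The state error is averaged over a sufficiently rich finite-dimensional family of nearby desired states. In two dimensions, we prove that its root mean square is bounded above and below by multiples of $h^{3/2}$ on every family of quasi-uniform meshes. In three dimensions, it is $O(h^2|\log h|)$. On square grids, no individual desired state of this kind has error $o(h^{3/2})$. Moreover, uniform bounds $O(h^{3/2-\epsilon})$ for circular switching curves would imply Hardy's conjecture on the Gauss circle problem.
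\end{abstract}

\section{Introduction}

This note is about the discretization error in the problem of minimizing
\begin{equation}\label{eq_P}
 \frac12\|y-y_d\|^2+\int_\Omega g(u)\dd x
 \qquad\text{subject to}\qquad -\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega .
\end{equation}
The domain $\Omega\subset\R^d$, $d\in\{2,3\}$, is a convex polygon or polyhedron. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $S:u\mapsto y$ for the solution operator. The function $g:\R\to\R\cup\{+\infty\}$ is proper and lower semicontinuous with bounded domain. It need not be convex.

By the Pontryagin maximum principle, an optimal control minimizes $v\mapsto g(v)-vs$ pointwise, where $s$ is the negative of the adjoint state. We assume that there is a finite set $L\subset\R\setminus\{0\}$ with the following property. For $s\notin L$ this minimizer $\gamma(s)$ is unique, and on each component of $\R\setminus L$ the function $\gamma$ agrees with a function in $C^\infty(\R)$. Then $\gamma$ is bounded and nondecreasing. We extend it to be right-continuous and denote its jump at $\ell\in L$ by $[\gamma]_\ell\ge0$.

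The assumption holds whenever $g$ has a finite domain and a unique minimizer. In particular, it holds for the integer control cost $\frac\alpha2u^2+I_{\Z\cap[-K,K]}(u)$ in the experiments of D.~Wachsmuth \cite{W}. It also holds for the sparsity costs $\beta|u|$ and $\frac\alpha2u^2+\beta|u|_0$ on $[-K,K]$, where $\alpha,\beta>0$. It excludes bang-bang problems without any control cost, which switch at the level $0$.

We call $y_d\in C^\infty(\bar\Omega)$ a \emph{regular target} if the system
\begin{equation}\label{eq_pmp}
 \bar u=\gamma(\bar s),\qquad \bar y=S\bar u,\qquad \bar s=S(y_d-\bar y)
\end{equation}
has a solution such that $\nabla\bar s\ne0$ on the switching set $\Gamma:=\{\bar s\in L\}$, and $\bar s$ attains some level $\ell$ with $[\gamma]_\ell>0$. Since $0\notin L$, the set $\Gamma$ is compact in $\Omega$. By \cite[Corollary 3.2]{W} and its proof, $\bar u$ is the unique solution of \eqref{eq_P}.

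In \cite{W}, problem \eqref{eq_P} is discretized with piecewise constant controls and piecewise linear states. A method based on the maximum principle then reaches very small residuals with millions of integer variables. We ask how well such discrete solutions approximate the solution of \eqref{eq_P}. For bang-bang problems, the known order for this discretization is one. Our results on the discrete state $y_h$ are as follows.
\begin{itemize}
\item Let $y_d$ range over a small ball around a regular target, in a finite-dimensional affine space that contains enough polynomial directions. If $d=2$, then
\[
 c\,h^3\le\int\|y_h-\bar y\|^2\dd y_d\le C\,h^3
\]
on every family of quasi-uniform meshes that is fixed independently of $y_d$. If $d=3$, the upper bound is $Ch^4|\log h|^2$ (Theorem \ref{thm_main}). This covers global discrete minimizers, controls that no change in a single cell improves, and minimizers of the convexified discrete problem.
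\item On square grids, every regular target satisfies $\limsup h^{-3/2}\|y_h-\bar y\|>0$ (Theorem \ref{thm_omega}). The error is $O(h^{4/3})$ if the curvature of $\Gamma$ does not vanish, while a straight piece of $\Gamma$ can reduce the order to one. Uniform estimates for circles imply estimates in the Gauss circle problem (Theorems \ref{thm_vdc} and \ref{thm_gauss}).
\end{itemize}
Earlier work is discussed in Section \ref{sec_main}.

\section{Sensitivity analysis}

We first describe how the switching set moves with the target. Fix a regular target $y_d^0$, with $\bar s=s_0$ and switching set $\Gamma_0$. Fix also a finite-dimensional subspace $Z\subset C^\infty(\bar\Omega)$.

By interior regularity, $s_0\in C^{3,1/4}_{\rm loc}(\Omega)$. Put $\nn:=\nabla s_0/|\nabla s_0|$ on $\Gamma_0$. In a thin tubular neighborhood $\mathcal N\Subset\Omega$ of $\Gamma_0$ we can write
\[
 x=\pi(x)+b(x)\,\nn(\pi(x)),\qquad \pi(x)\in\Gamma_0 .
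\]
Here $\pi,b\in C^{2,1/4}(\bar{\mathcal N})$, and $\nn(\pi(x))\cdot\nabla s_0(x)>0$ on $\bar{\mathcal N}$. We define the nonnegative measure
\[
 \nu:=\gamma'(s_0)\dd x+\frac{[\gamma]_{s_0}}{|\nabla s_0|}\,\mathcal H^{d-1}|_{\Gamma_0},
\]
where $\gamma'$ is the classical derivative outside $L$. As $S$ maps $L^2(\Omega)$ into $H^2(\Omega)\cap H_0^1(\Omega)\subset C^{0,1/2}(\bar\Omega)$, it maps measures into $L^2(\Omega)$ by duality.

\begin{lemma}\label{lem_ift}
For small $z\in Z$ the target $y_d^0+z$ is regular, with switching set $\{x\in\mathcal N: b(x)=\eta_z(\pi(x))\}$. The map $z\mapsto\eta_z\in C^{2,1/4}(\Gamma_0)$ is of class $C^\infty$, and $\eta_0=0$. The associated functions $\bar s_z$ converge to $s_0$ in $C(\bar\Omega)\cap C^1(\bar{\mathcal N})$ as $z\to0$.

For $e\in C^{0,1/4}(\bar\Omega)$, the equation
\begin{equation}\label{eq_lin}
 q+S^2(q\nu)=Se
\end{equation}
has a unique solution $q_e$, which depends continuously on $e$ in $C^2(\bar{\mathcal N})$. The derivative of $\eta_z$ at $z=0$ in the direction $e\in Z$ is $-q_e/|\nabla s_0|$.
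\end{lemma}

\begin{proof}
We transform to a fixed switching set, as is customary in shape optimization \cite{SZ}. For small $\eta\in C^{2,1/4}(\Gamma_0)$ let
\[
 V_\eta:=\zeta_0(b)\,(\eta\nn)\circ\pi,\qquad \Psi_\eta:=\operatorname{id}+V_\eta,\qquad
 \Delta_\eta v:=\bigl(\Delta(v\circ\Psi_\eta^{-1})\bigr)\circ\Psi_\eta .
\]
Here $\zeta_0$ is a smooth cutoff with $\zeta_0(0)=1$, chosen so that $V_\eta$ has compact support in $\mathcal N$. The coefficients of $\Delta_\eta-\Delta$ are supported in $\mathcal N$ and vanish for $\eta=0$. They are rational functions of $DV_\eta$ and $D^2V_\eta$, so they depend smoothly on $\eta$ in $C^{0,1/4}(\bar\Omega)$.

Let $X:=S(C^{0,1/4}(\bar\Omega))$ with the norm $\|\Delta v\|_{C^{0,1/4}}$. Interior Schauder estimates embed $X$ into $C^{2,1/4}(\bar{\mathcal N})$. By the Neumann series, $S_\eta:=(-\Delta_\eta)^{-1}$ depends smoothly on $\eta$, both as an operator from $L^2(\Omega)$ to $H^2(\Omega)\cap H^1_0(\Omega)$ and from $C^{0,1/4}(\bar\Omega)$ to $X$.

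Let $I_j$ be the components of $\R\setminus L$, and let $\gamma_j\in C^\infty(\R)$ extend $\gamma|_{I_j}$. For $\tilde s\in X$ put $\tilde\gamma(\tilde s):=\gamma_j(\tilde s)$ on $\{s_0\in I_j\}$. Then
\[
 \mathcal F(z,\eta,\tilde s):=\Bigl(\tilde s-S_\eta\bigl[(y_d^0+z)\circ\Psi_\eta-S_\eta\tilde\gamma(\tilde s)\bigr],\ (\tilde s-s_0)|_{\Gamma_0}\Bigr)
\]
is a $C^\infty$ map into $X\times C^{2,1/4}(\Gamma_0)$, and $\mathcal F(0,0,s_0)=0$. With $s:=\tilde s\circ\Psi_\eta^{-1}$ and $u:=\tilde\gamma(\tilde s)\circ\Psi_\eta^{-1}$, its first component equals $(s-S(y_d^0+z-Su))\circ\Psi_\eta$.

We differentiate at $(0,0,s_0)$ in a direction $(0,\eta,\dot s)$. The derivative of $s$ is $q:=\dot s-V_\eta\cdot\nabla s_0\in X$. The derivative of $u$, in the sense of measures, is $\gamma'(s_0)q-[\gamma]_{s_0}\eta\,\mathcal H^{d-1}|_{\Gamma_0}$. In the variables $(q,\eta)$, the derivative of $\mathcal F$ is therefore
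\begin{equation}\label{eq_der}
 (q,\eta)\mapsto\Bigl(q+S^2\bigl(\gamma'(s_0)q-[\gamma]_{s_0}\eta\,\mathcal H^{d-1}|_{\Gamma_0}\bigr),\ q|_{\Gamma_0}+|\nabla s_0|\,\eta\Bigr).
\end{equation}
The operator $S$ maps bounded functions and bounded surface densities on $\Gamma_0$ into $C^{0,1/2}(\bar\Omega)$. Hence the term containing $S^2$ is compact into $X$, and \eqref{eq_der} is Fredholm of index zero. An element of its kernel satisfies $q+S^2(q\nu)=0$. Integration against $q\nu$ gives $\int q^2\dd\nu+\|S(q\nu)\|^2=0$, so $q=0$ and $\eta=0$. Thus \eqref{eq_der} is an isomorphism. This proves the claims about \eqref{eq_lin}.

The implicit function theorem now gives smooth solutions $(\eta_z,\tilde s_z)$ of $\mathcal F=0$, with the stated derivative. The function $\tilde s_z$ equals $s_0$ on $\Gamma_0$ and is close to it in $C(\bar\Omega)\cap C^1(\bar{\mathcal N})$. Hence $\{\tilde s_z\in I_j\}=\{s_0\in I_j\}$ for all $j$. So $\bar s_z:=\tilde s_z\circ\Psi_{\eta_z}^{-1}$ solves \eqref{eq_pmp} and has the stated properties.
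\end{proof}

Let $\eta'e$ denote the derivative of $\eta_z$ at $z=0$ in the direction $e$. We call $Z$ \emph{rich} for $y_d^0$ if, for every $x\in\Gamma_0$, the map
\[
 Z\ni e\mapsto\bigl((\eta'e)(x),\nabla_{\Gamma_0}(\eta'e)(x)\bigr)\in\R\times T_x\Gamma_0
\]
is onto. This means that perturbations from $Z$ can shift and tilt the switching set at each of its points.

\begin{lemma}\label{lem_rich}
For every regular target $y_d^0$ there is $m$ such that every $Z$ containing the polynomials of degree at most $m$ is rich.
\end{lemma}

\begin{proof}
Choose $q_0,\dots,q_d\in C_c^\infty(\Omega)$ equal to $1,x_1,\dots,x_d$ near $\Gamma_0$. The values and tangential gradients of the functions $q_i/|\nabla s_0|$ span $\R\times T_x\Gamma_0$ at every $x\in\Gamma_0$. Since $\Gamma_0$ is compact, this persists under small $C^1$ perturbations. We have $q_i=q_{e_i}$ for $e_i:=-\Delta q_i+S(q_i\nu)\in C^{0,1/2}(\bar\Omega)$. It remains to approximate the $e_i$ by polynomials in $C^{0,1/4}(\bar\Omega)$.
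\end{proof}

For rich $Z$, the switching sets are locally the level sets of a transversal family of functions.

\begin{theorem}\label{thm_chart}
Let $Z$ be rich, $x_0\in\Gamma_0$ and $\ell:=s_0(x_0)$. There are a ball $D\subset\mathcal N$ centered at $x_0$, linear coordinates $z=(r,\tau,z')\in\R\times\R^{d-1}\times\R^{\dim Z-d}$, and a function $a(\tau,z',x)$ with $a(0,0,x_0)=0$, such that the following holds for small $z$ and $x,x'\in D$.
\begin{enumerate}
\item[(i)] All derivatives $\partial_\tau^k\partial_x^\beta a$ with $|\beta|\le2$ are continuous and bounded, and $\nn(x_0)\cdot\nabla_xa\ge\frac12$.
\item[(ii)] Omitting the arguments $\tau,z'$, we have
\[
 |a(x)-a(x')|+|\nabla_\tau a(x)-\nabla_\tau a(x')|\ge c\,|x-x'| .
\]
\item[(iii)] The numbers $\bar s_z(x)-\ell$ and $a(x)-r$ have the same sign, and
\[
 \dist(\bar s_z(x),L)=|\bar s_z(x)-\ell|\ge c\,|a(x)-r| .
\]
\end{enumerate}
\end{theorem}

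\begin{proof}
By richness, we can choose the coordinates such that, at $z=0$ and $x=x_0$, we have $\partial_r\eta=1$ and $\partial_{\tau_i}\eta=0$, and the vectors $\nabla_{\Gamma_0}\partial_{\tau_i}\eta$ form a basis of $T_{x_0}\Gamma_0$. Let $r=a(\tau,z',x)$ be the local solution of $b(x)=\eta_{(r,\tau,z')}(\pi(x))$. It is of class $C^2$. The formula $\partial_{\tau_i}a=-\partial_{\tau_i}\eta/\partial_r\eta$ shows by induction that all its $\tau$-derivatives are of class $C^2$ as well.

At $(0,0,x_0)$ we have $\nabla_xa=\nn(x_0)$, and the tangential gradient of $\partial_{\tau_i}a$ is $-\nabla_{\Gamma_0}\partial_{\tau_i}\eta$. So $x\mapsto(a,\nabla_\tau a)$ has an invertible Jacobian there. This gives (i) and (ii) on a small neighborhood. Finally, the normal derivative of $\bar s_z$ and the derivative $\partial_r\eta$ are bounded below by a positive constant there. Therefore $\bar s_z-\ell$, $b-\eta_z\circ\pi$ and $a-r$ have the same sign and comparable size. This gives (iii).
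\end{proof}

\section{Discrete maximum principle}

Fix $\kappa_0\ge1$. A \emph{mesh of size $h$} is a partition of $\Omega$ into convex cells, each of which has diameter at most $\kappa_0h$ and contains a ball of radius $h/\kappa_0$. The controls are constant on the cells $T$ of such a mesh. We write $x_T$ for the centroid of $T$ and $P_h$ for the $L^2$-projection onto these controls. The states are discretized by linear finite elements on a conforming simplicial mesh of size $h$, which may or may not be the same mesh. The discrete solution operator $S_h$ is self-adjoint in $L^2(\Omega)$. The discrete problem is to minimize
\[
 J_h(u_h):=\frac12\|S_hu_h-y_d\|^2+\int_\Omega g(u_h)\dd x .
\]
Replacing $g$ by its convex envelope $g^{**}$ gives the \emph{convexified} discrete problem.

Throughout, $h$ is sufficiently small and $\theta_h:=h^2|\log h|$. We use the standard estimates \cite{BS}
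\begin{equation}\label{eq_fe}
 \|(S-S_h)f\|\le Ch^2\|f\|,\qquad \|(S-S_h)f\|_{L^\infty(\Omega)}\le Ch^{1/2}\|f\| .
\end{equation}
By duality, $\|Sf\|+\|S_hf\|\le C\|f\|_{L^1(\Omega)}$. For $\Omega_0\Subset\Omega_1\Subset\Omega$, we also use the interior estimate \cite{SW}
\begin{equation}\label{eq_sw}
 \|(S-S_h)f\|_{L^\infty(\Omega_0)}\le C\theta_h\bigl(\|Sf\|_{W^{2,\infty}(\Omega_1)}+\|f\|\bigr).
\end{equation}
The Bramble--Hilbert lemma gives
\begin{equation}\label{eq_bh}
 |T|^{1/2}\,\bigl|(P_hv)|_T-v(x_T)\bigr|\le Ch^2\|v\|_{H^2(T)} .
\end{equation}

For a discrete control $u_h$ with cell values $u_T$, put
\[
 y_h:=S_hu_h,\qquad s_h:=S_h(y_d-y_h),\qquad s_T:=(P_hs_h)|_T .
\]
Without convexity, discrete minimizers satisfy only an approximate maximum principle, compare \cite{MS}. Let $\mathcal E_h(y_d)$ be the set of discrete controls with
\begin{equation}\label{eq_amp}
 \gamma(s_T-\theta_h)\le u_T\le\gamma(s_T+\theta_h)\qquad\text{for all }T .
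\end{equation}

\begin{lemma}\label{lem_amp}
The set $\mathcal E_h(y_d)$ contains every control with finite cost $J_h$ that cannot be improved by a change in a single cell. In particular, it contains all minimizers of $J_h$. It also contains all minimizers of the convexified problem.
\end{lemma}

\begin{proof}
Replace $u_T$ by $v:=\gamma(s_T\pm\theta_h)$. Since $g(v)-g(u_T)\le(v-u_T)(s_T\pm\theta_h)$, the change in $J_h$ is
\begin{multline*}
 |T|\bigl(g(v)-g(u_T)-(v-u_T)s_T\bigr)+\tfrac12(v-u_T)^2\|S_h\chi_T\|^2\\
 \le|T|\bigl(\pm\theta_h(v-u_T)+Ch^d|v-u_T|\bigr).
\end{multline*}
If \eqref{eq_amp} fails, this is negative for one of the two signs. Minimizers of the convexified problem satisfy $u_T\in\partial g^*(s_T)=[\gamma(s_T-),\gamma(s_T)]$.
\end{proof}

Now let $y_d$ be regular. The constants below depend on $y_d$ only through an upper bound for $\|y_d\|_{C^1}$ and a positive lower bound for $\dist(\bar s,L)+|\nabla\bar s|$. By Lemma \ref{lem_ift}, they are uniform for the targets $y_d^0+z$ with small $z$. Near each point of $\Gamma$, one partial derivative of $\bar s$ is bounded away from zero. The embedding $W^{1,1}\subset L^\infty$ on lines in that direction yields
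\begin{equation}\label{eq_strip}
 \int_{\{\dist(\bar s,L)\le\delta\}}|v|\dd x\le C\delta\,\|v\|_{W^{1,1}(\Omega)}\qquad(\delta>0).
\end{equation}

We will compare $u_h$ with the sampled control $\hat u_h|_T:=\gamma(\bar s(x_T))$. Put
\[
 \hat e_h:=S(\hat u_h-\bar u),\qquad d_T:=\dist(\bar s(x_T),L),\qquad M(\delta):=\sum_{T:\,d_T\le\delta}|T| .
\]
By \eqref{eq_strip}, we have $M(\delta)\le C\delta$ for $\delta\ge h$. For smaller $\delta$, this can fail. Let $\chi_\ell$ be the characteristic function of $\{\bar s\ge\ell\}$, and let $\hat\chi_\ell|_T:=\chi_\ell(x_T)$. The next lemma shows that only the jumps of $\gamma$ matter for $\hat e_h$.

\begin{lemma}\label{lem_jump}
We have $\|S(P_h\bar u-\bar u)\|\le Ch^2$. With remainders measured in $L^2(\Omega)$,
\[
 \hat e_h=\sum_{\ell\in L}[\gamma]_\ell\,S(\hat\chi_\ell-\chi_\ell)+O(h^2)
 =\sum_{\ell\in L}[\gamma]_\ell\,SP_h(\hat\chi_\ell-\chi_\ell)+O(h^2).
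\]
\end{lemma}

\begin{proof}
Write $\bar u=v_0+\sum_\ell[\gamma]_\ell\chi_\ell$, where $v_0$ is a Lipschitz and piecewise smooth function of $\bar s$. Let $\Sigma$ be the union of the cells whose closure meets $\Gamma$. Outside $\Sigma$, the sum of the terms $\|v_0\|_{H^2(T)}^2$ is bounded.

Let $v$ be one of the functions $v_0,\chi_\ell$, and let $\phi=Sf$. The Poincar\'e inequality on the cells and \eqref{eq_strip} give
\[
 |(v-P_hv,\phi)|=|(v-P_hv,\phi-P_h\phi)|\le Ch^2\|\nabla\phi\|+Ch\|\nabla\phi\|_{L^1(\Sigma)}\le Ch^2\|f\| .
\]
Hence $\|S(v-P_hv)\|\le Ch^2$. It remains to show $\sum_T|T|\,|v_0(x_T)-(P_hv_0)|_T|\le Ch^2$. Outside $\Sigma$, this follows from \eqref{eq_bh}. In $\Sigma$, each difference is $O(h)$, and $|\Sigma|\le Ch$.
\end{proof}

The next result bounds each of $\|y_h-\bar y\|$ and $\|\hat e_h\|$ in terms of the other.

\begin{theorem}\label{thm_compare}
Let $y_d$ be regular, $u_h\in\mathcal E_h(y_d)$, and $\delta_h:=\|y_h-\bar y\|+\theta_h$. Then
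\begin{align}
 \|y_h-\bar y\|&\le\|\hat e_h\|+C\bigl(\theta_h+M(C\theta_h)\bigr),\label{eq_up}\\
 \|\hat e_h\|&\le C\bigl(\delta_h+M(C\delta_h)\bigr),\label{eq_low}\\
 \|\gamma(s_h)-\bar u\|_{L^1(\Omega)}&\le C\delta_h.\label{eq_post}
\end{align}
\end{theorem}

\begin{proof}
Let $\xi_T$ be the mean of $S_h(y_h-\bar y)$ over $T$. Then
\begin{equation}\label{eq_split}
 s_T=\bar s(x_T)+\epsilon_T-\xi_T,\qquad |\xi_T|\le C\|y_h-\bar y\|,
\end{equation}
where $\epsilon_T:=(P_hS_h(y_d-\bar y))|_T-\bar s(x_T)$. We claim that
\begin{equation}\label{eq_eps}
 \sum_T|T|\,|\epsilon_T|\le Ch^2,\qquad |\epsilon_T|\le C\theta_h+\tfrac12d_T .
\end{equation}
The first bound follows from \eqref{eq_fe} and \eqref{eq_bh}. Near $\partial\Omega$, we have $d_T\ge c$ and $|\epsilon_T|\le Ch^{1/2}$. Away from $\partial\Omega$, we have $|\epsilon_T|\le C\theta_h$ by \eqref{eq_sw} and $\bar s\in C^2(\Omega)$. This proves the second bound.

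Suppose that a discrete control $v_h$ satisfies $v_T\in[\gamma(t_T-),\gamma(t_T)]$, where $|t_T-\bar s(x_T)|\le|\epsilon_T|+\delta$ for some $\delta\ge\theta_h$. If $d_T>|\epsilon_T|+\delta$, then $|v_T-\hat u_T|\le C(|\epsilon_T|+\delta)$. Otherwise $d_T\le C\delta$ by \eqref{eq_eps}. Hence
\begin{equation}\label{eq_l1}
 \|v_h-\hat u_h\|_{L^1(\Omega)}\le C\bigl(\delta+M(C\delta)\bigr).
\end{equation}

By \eqref{eq_amp}, there are numbers $s_T'$ with $|s_T'-s_T|\le\theta_h$ and $u_T\in[\gamma(s_T'-),\gamma(s_T')]$. So \eqref{eq_l1} applies to $u_h$ with $\delta=C\delta_h$. Together with $\|S(u_h-\bar u)\|\le C\delta_h$, this proves \eqref{eq_low}.

Next, put $v_T:=\gamma(s_T'+\xi_T)$. By \eqref{eq_split}, estimate \eqref{eq_l1} applies to this control with $\delta=\theta_h$. The monotonicity of $\gamma$ gives
\[
 0\le\sum_T|T|(v_T-u_T)\xi_T=(S_hv_h-y_h,\,y_h-\bar y).
\]
Therefore
\[
 \|y_h-\bar y\|\le\|S_hv_h-\bar y\|\le\|\hat e_h\|+Ch^2+C\|v_h-\hat u_h\|_{L^1(\Omega)},
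\]
which proves \eqref{eq_up}.

Finally, $|s_h-\bar s|\le|(S_h-S)(y_d-\bar y)|+C\delta_h$. The first term on the right satisfies the pointwise analogue of \eqref{eq_eps}. The proof of \eqref{eq_l1}, with \eqref{eq_strip} in place of $M$, gives \eqref{eq_post}.
\end{proof}

Since $\|\hat e_h\|\le Ch$ and $M(h)\le Ch$, the state error is $O(h)$ for every regular target.

\section{Mean-square error estimates}\label{sec_main}

By Lemma \ref{lem_jump} and Theorem \ref{thm_compare}, we have to estimate the error of the centroid rule for a set with moving boundary. We also have to count the centroids in strips much thinner than $h$ around this boundary.

We first place this in the literature. For a quadratic control cost with box constraints, Meyer and R\"osch \cite{MR} proved order two for the state and for a post-processed control, although the discrete controls are piecewise constant. Their comparison with the control sampled at the centroids is also our starting point. For bang-bang problems with piecewise constant controls, estimates of order at most one are proved under growth or structural assumptions in \cite{CWW,J}. Higher orders are known for the variational discretization, in which the control is not tied to the mesh \cite{DH}; see \cite{CDP} for multi-bang problems. We know of no earlier estimate of order greater than one for piecewise constant controls with jumps. First derivatives of bang-bang controls with respect to the data are obtained in \cite{CW}.

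The exponent $3/2$ is classical in discrepancy theory. It appears in Kendall's variance estimate for lattice points in a randomly placed oval \cite{K}, and in the lower bounds of Beck and Alexander for arbitrary point sets \cite{A,BC}. The next lemma is a version of such estimates for general meshes and curved families. Its proof follows the Fourier method of Peres and Schlag \cite{PS} for transversal families of projections.

Let $D\subset\Omega$ be a ball. Let $a(\tau,x)$ be defined for $x\in D$ and for $\tau$ in a ball of $\R^{d-1}$, with the derivative bounds in Theorem \ref{thm_chart}(i) and with property (ii). Let $\omega\ge0$ be a nonzero smooth function with compact support in the latter ball. Let $w_T$ be elements of a real Hilbert space, with $|w_T|\le1$, and with $w_T=0$ unless $T\subset D$. Define
\begin{equation}\label{eq_E}
 Q_T(f):=|T|f(x_T)-\int_Tf\dd x,\qquad
 E(r,\tau):=\sum_Tw_T\,Q_T\bigl(\chi_{\{a(\tau,\cdot)\ge r\}}\bigr).
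\end{equation}
We write $\|E\|_\omega^2:=\iint|E(r,\tau)|^2\omega(\tau)\dd r\dd\tau$, where $r$ runs over $\R$.

\begin{lemma}\label{lem_disc}
If $d=3$, then $\|E\|_\omega^2\le Ch^4|\log h|$. If $d=2$, then
\[
 \|E\|_\omega^2\le Ch^3,\qquad \|E(\cdot-\delta,\cdot)-E(\cdot+\delta,\cdot)\|_\omega^2\le C\delta h^2\quad(\delta>0).
\]
If $d=2$ and $\sum_T|T|\,|w_T|^2\ge c_1>0$, then also $\|E\|_\omega^2\ge ch^3$. The constants depend only on $D$, $\omega$, $\kappa_0$, $c_1$ and the bounds for $a$.
\end{lemma}

\begin{proof}
The functional $Q_T$ annihilates affine functions, so
\begin{equation}\label{eq_Q}
 |Q_T(f)|\le Ch^2|T|\sup_T|D^2f| .
\end{equation}
The function $E(\cdot,\tau)$ has compact support. Its Fourier transform is $F(\lambda,\tau)/(i\lambda)$, where $F(\lambda,\tau):=\sum_Tw_TQ_T(e^{i\lambda a(\tau,\cdot)})$. Fix $0\le\zeta\in C_c^\infty(1,2)$ with integral one, and put
\[
 I(\lambda):=\iint|F(\lambda\mu,\tau)|^2\zeta(\mu)\omega(\tau)\dd\mu\dd\tau .
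\]
Plancherel's theorem gives, with a constant $c_\zeta>0$,
\begin{equation}\label{eq_plan}
\begin{aligned}
 \|E\|_\omega^2&=c_\zeta\int_0^\infty I(\lambda)\lambda^{-2}\dd\lambda,\\
 \|E(\cdot-\delta,\cdot)-E(\cdot+\delta,\cdot)\|_\omega^2&\le C\int_0^\infty I(\lambda)\min(\delta,\lambda^{-1})^2\dd\lambda .
\end{aligned}
\end{equation}
Expanding the square, we find $I(\lambda)=\sum_{T,T'}\langle w_T,w_{T'}\rangle\,(Q_T\otimes Q_{T'})(k_\lambda)$ with
\[
 k_\lambda(x,x'):=\iint e^{i\lambda\mu(a(\tau,x)-a(\tau,x'))}\zeta(\mu)\omega(\tau)\dd\mu\dd\tau .
\]
Consider the phase $\mu(a(\tau,x)-a(\tau,x'))/|x-x'|$ as a function of $(\mu,\tau)$. Its derivatives of every order are bounded, and by (ii) its gradient is bounded away from zero. Integrating by parts $d+1$ times, we obtain for $\lambda\ge1$ and $|\beta|,|\beta'|\le2$
\begin{equation}\label{eq_kernel}
 |\partial_x^\beta\partial_{x'}^{\beta'}k_\lambda(x,x')|\le C\lambda^{|\beta|+|\beta'|}(1+\lambda|x-x'|)^{-d-1}.
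\end{equation}

For $\lambda\le1$, estimate \eqref{eq_Q} gives $I(\lambda)\le Ch^4\lambda^2$. For $1\le\lambda\le1/h$, we apply \eqref{eq_Q} in both variables. The right side of \eqref{eq_kernel} varies only by a bounded factor on $T\times T'$, so
\[
 I(\lambda)\le Ch^4\lambda^4\int_D\int_D(1+\lambda|x-x'|)^{-d-1}\dd x\dd x'\le Ch^4\lambda^{4-d}.
\]

For $\lambda\ge1/h$, we split each $Q_T$ into its point mass and its integral. By \eqref{eq_kernel}, all terms containing an integral sum to $O(\lambda^{-d})$. The centroid of a convex cell containing a ball of radius $h/\kappa_0$ has distance at least $ch$ from the boundary of the cell. Hence the centroids are $ch$-separated, and the terms with two distinct point masses sum to $O(\lambda^{-d-1}h^{-1})=O(\lambda^{-d})$. Thus
\begin{equation}\label{eq_high}
 I(\lambda)=\|\omega\|_{L^1}\sum_T|T|^2|w_T|^2+O(\lambda^{-d})\qquad(\lambda\ge1/h).
\end{equation}
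In particular, $I(\lambda)\le Ch^d$ in this range.

Inserting the three bounds into \eqref{eq_plan} gives the upper bounds for $\|E\|_\omega$. If $d=2$, they show $I(\lambda)\le Ch^2$ for all $\lambda$, which gives the bound for the differences. Under the last hypothesis, \eqref{eq_high} yields $I(\lambda)\ge ch^2$ for $\lambda\ge C/h$. The lower bound follows from \eqref{eq_plan}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let $y_d^0$ be a regular target, let $Z$ be rich for it, and let $B\subset Z$ be a sufficiently small ball centered at $0$. There are $c,C,h_0>0$ with the following property. Take any control and state meshes of size $h\le h_0$ that do not depend on $z$, and any measurable selection $B\ni z\mapsto u_h\in\mathcal E_h(y_d^0+z)$. Let $\bar y$ be the optimal state for $y_d^0+z$. Then
\[
 c\,h^{3/2}\le\Bigl(\int_B\|y_h-\bar y\|^2\dd z\Bigr)^{1/2}\le C\,h^{3/2}\qquad\text{if }d=2,
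\]
and
\[
 \Bigl(\int_B\|y_h-\bar y\|^2\dd z\Bigr)^{1/2}\le C\,h^2|\log h|\qquad\text{if }d=3 .
\]
The upper bounds also hold for $\|\gamma(s_h)-\bar u\|_{L^1(\Omega)}$ in place of $\|y_h-\bar y\|$.
\end{theorem}

\begin{proof}
We write $\|\cdot\|_B$ for the $L^2$-norm over $B$, also for functions with values in $L^2(\Omega)$.

\emph{Step 1: upper bound for $\hat e_h$.}
Cover $\Gamma_0$ by finitely many balls $D_i$ from Theorem \ref{thm_chart}, with levels $\ell_i$ and functions $a_i$. Assign every cell that lies in some $D_i$ to one such ball, independently of $z$. For small $B$ and $h$, this includes all cells that meet the switching set or have $d_T\le h$ for some $z\in B$. By Lemma \ref{lem_jump} and Theorem \ref{thm_chart}(iii),
\[
 \hat e_h=\sum_i[\gamma]_{\ell_i}E_i+O(h^2).
\]
Here $E_i$ has the form \eqref{eq_E} in the coordinates belonging to $D_i$, with $z'$ as a parameter. Its weights are $w_T=S\chi_T/|T|\in L^2(\Omega)$ for the cells assigned to $D_i$, and zero otherwise. They are uniformly bounded and do not depend on $z$. We apply Lemma \ref{lem_disc} with $\omega\ge1$ on the $\tau$-range of $B$ and integrate over $z'$. This gives
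\[
 \|\hat e_h\|_B^2\le Ch^3\quad(d=2),\qquad \|\hat e_h\|_B^2\le Ch^4|\log h|\quad(d=3).
\]

\emph{Step 2: thin strips.}
Let $0<\delta\le h$. By Theorem \ref{thm_chart}(iii), a cell with $d_T\le\delta$ that is assigned to $D_i$ satisfies $|a_i(x_T)-r|<C_1\delta$. By (i), the set $\{x\in D_i:|a_i(x)-r|\le C_1\delta\}$ has measure $O(\delta)$. Let $E_i^1$ be defined like $E_i$, with scalar weight one on the assigned cells. Then
\begin{equation}\label{eq_M}
 M(\delta)\le C\delta+R_\delta,\qquad R_\delta:=\sum_i\bigl|E_i^1(r-C_1\delta,\tau)-E_i^1(r+C_1\delta,\tau)\bigr| .
\end{equation}
By Lemma \ref{lem_disc}, we have $\|R_\delta\|_B^2\le C\delta h^2$ if $d=2$, and $\|R_\delta\|_B^2\le Ch^4|\log h|$ if $d=3$. Taking $\delta=C\theta_h$, we obtain all upper bounds from Step 1, \eqref{eq_up} and \eqref{eq_post}.

\emph{Step 3: lower bound for $\hat e_h$.}
Let $d=2$. Choose $x_0\in\Gamma_0$ on a level $\ell$ with $[\gamma]_\ell>0$, and use Theorem \ref{thm_chart} at $x_0$. Choose a ball $D'\subset D$ around $x_0$, the support of $\omega$, and a ball of parameters $z'$ around $0$. We take them so small that $(a(\tau,z',x),\tau,z')$ lies in $B$, and in the range where (iii) holds, for all these $x,\tau,z'$.

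Take a nonzero $\phi\in C_c^\infty(D')$ with $0\le\phi\le1$, and put $w_T:=(P_h\phi)|_T$. For these $\tau,z'$, the function $E$ vanishes unless $r\in a(\tau,z',D')$. For such $r$, Lemma \ref{lem_jump} gives
\[
 (\hat e_h,-\Delta\phi)=[\gamma]_\ell\,E+O(h^2).
\]
The lower bound of Lemma \ref{lem_disc}, integrated over $z'$, yields $\|\hat e_h\|_B\ge c_2h^{3/2}$ with $c_2>0$.

\emph{Step 4: the discrete optimization cannot cancel this error.}
Let $0<\kappa<1$ and $R^*:=(\sum_{j\ge0}R_{2^{-j}\kappa h}^2)^{1/2}$. By Step 2, $\|R^*\|_B^2\le C\kappa h^3$. We claim that
\[
 M(\delta)\le C\kappa^{-1}\delta+R^*\qquad\text{for all }\delta>0\text{ and }z\in B .
\]
If $\delta\ge\kappa h$, then $M(\delta)\le M(\delta/\kappa)\le C\delta/\kappa$. Otherwise we apply \eqref{eq_M} to the number $2^{-j}\kappa h$ in $[\delta,2\delta)$. This proves the claim.

Since the claim holds for all $\delta$ at once, we may use it in \eqref{eq_low}, although $\delta_h$ depends on $z$. We obtain
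\[
 c_2h^{3/2}\le\|\hat e_h\|_B\le C\kappa^{-1}\bigl(\|y_h-\bar y\|_B+\theta_h\bigr)+C\kappa^{1/2}h^{3/2},
\]
where $C$ does not depend on $\kappa$. Fix $\kappa$ with $C\kappa^{1/2}\le c_2/2$. As $\theta_h=o(h^{3/2})$, the lower bound follows.
\end{proof}

The lower bound does not reflect a lack of approximation power. By Lemma \ref{lem_jump}, the piecewise constant function $P_h\bar u$ produces a state error $O(h^2)$. The loss of half an order comes from the cellwise decisions in \eqref{eq_amp}.

\begin{corollary}
In the setting of Theorem \ref{thm_main}, fix a sequence of meshes of sizes $h_k\le2^{-k}$. For almost every $z\in B$, all choices $u_h\in\mathcal E_h(y_d^0+z)$ satisfy along this sequence
\[
 \|y_h-\bar y\|+\|\gamma(s_h)-\bar u\|_{L^1(\Omega)}=
 \begin{cases}O(h^{3/2}|\log h|)&\text{if }d=2,\\ O(h^2|\log h|^2)&\text{if }d=3.\end{cases}
\]
\end{corollary}

\begin{proof}
Let $X_k(z)$ be the right side of \eqref{eq_up}, divided by $h_k^{3/2}$ or by $\theta_{h_k}$, respectively. It does not depend on the choice of $u_h$, and we have shown $\|X_k\|_B\le C$. Hence $\sum_kk^{-2}X_k^2<\infty$ almost everywhere. At these points, $X_k=O(k)=O(|\log h_k|)$.
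\end{proof}

The algorithm of \cite{W} measures its progress by the residual in the maximum principle. On the mesh, the absolute value of this residual is
\[
 \rho_h(u_h):=\sum_T|T|\bigl(g(u_T)-u_Ts_T+g^*(s_T)\bigr)\ge0 .
\]
In two dimensions, a tolerance of order $h^3$ is enough for the mean-square order $3/2$. Smaller tolerances do not improve this order.

\begin{corollary}
In the setting of Theorem \ref{thm_main}, let $d=2$. Let $z\mapsto u_h$ be any measurable family of discrete controls with $\rho_h(u_h)\le\delta_{\rm tol}(h)$ on $B$. If $\delta_{\rm tol}(h)=O(h^3)$, the upper bound for $y_h-\bar y$ holds. If $\delta_{\rm tol}(h)=o(h^3)$, the lower bound holds as well.
\end{corollary}

\begin{proof}
Let $u_h^c$ be a minimizer of the convexified problem, with associated $y_h^c$ and $s_T^c$. We have $g^*(s_T)\ge u_T^cs_T-g^{**}(u_T^c)$ and $g(u_T)\ge g^{**}(u_T^c)+s_T^c(u_T-u_T^c)$. Therefore
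\[
 \rho_h(u_h)\ge\sum_T|T|(s_T^c-s_T)(u_T-u_T^c)=\|y_h-y_h^c\|^2 .
\]
By Lemma \ref{lem_amp}, Theorem \ref{thm_main} applies to $y_h^c$.
\end{proof}

\section{Individual targets on square grids}

We finally drop the average over the target. Let $\Omega=(0,1)^2$, and let the control cells be the $n^2$ squares of side $h=1/n$. Let $u_h$ be any element of $\mathcal E_h(y_d)$. We write $\psi(x):=x-\lfloor x\rfloor-\frac12$ and $\ee(x):=e^{2\pi ix}$.

Up to a symmetry of the grid, each point of $\Gamma$ has a rectangular neighborhood $\mathcal O$ in which $\Gamma$ is a $C^3$ graph $x_2=f(x_1)$, and $A:=\{\bar s\ge\ell\}$ lies below it. For $|t|\le1$, let $A_t$ be the union of the cells whose centers satisfy $x_2\le f(x_1)+th$. In the column with midpoint $x^j:=(j+\frac12)h$, these cells reach the height $h\lfloor nf(x^j)+\frac12+t\rfloor$. Let $\phi\in C^{0,\beta}$, $0<\beta\le1$, be supported in a fixed compact subset of $\mathcal O$, and put $\varphi(x_1):=\phi(x_1,f(x_1))$. Summing over the columns gives
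\begin{multline}\label{eq_col}
 \int\phi\,(\chi_{A_t}-\chi_A)\dd x\\
 =h^2\sum_j\varphi(x^j)\Bigl(t-\psi\bigl(nf(x^j)+\tfrac12+t\bigr)\Bigr)+O\bigl(h^{1+\beta}\|\phi\|_{C^{0,\beta}}\bigr).
\end{multline}

The first result is an analogue of Hardy's lower bound in the circle problem \cite{H}. Its proof uses the following weak form of the upper bound of Beresnevich, Vaughan and Velani \cite{BVV} for shifted rational points near a curve. Let $F\in C^3(J)$ with $F''\ne0$ on a compact interval $J$, and let $\vartheta\in\R$. Then
\begin{multline}\label{eq_bvv}
 \#\bigl\{(k,m)\in\Z^2:\ K<k\le2K,\ m/k\in J,\\
 \dist(kF(m/k)-\vartheta,\Z)\le1/K\bigr\}=O(K^{4/3}).
\end{multline}

\begin{theorem}\label{thm_omega}
On square grids, every regular target and every choice of $u_h\in\mathcal E_h(y_d)$ satisfy
\[
 \limsup_{n\to\infty}h^{-3/2}\|y_h-\bar y\|>0 .
\]
\end{theorem}

\begin{proof}
Suppose that $\|y_h-\bar y\|=o(h^{3/2})$. The set $\Gamma$ contains a closed curve with $[\gamma]_\ell>0$. So we can choose $\mathcal O$ on this curve with $f''$ bounded away from zero. Below, $\pm$ is the sign of $f''$. Let $\varphi$ be smooth, with $0\le\varphi\le1$ and with support in a fixed small interval. Extend it from the graph to a smooth function $\phi\ge0$ with compact support in $\mathcal O$.

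\emph{Step 1: a one-sided bound.}
Fix $\kappa>0$. Let $N\le n\le2N$ and $t=\kappa N^{-1/2}v$ with $1\le v\le2$. By \eqref{eq_amp}, \eqref{eq_split} and \eqref{eq_sw}, we have $u_T\le\gamma(\bar s(x_T)+o(h^{3/2}))$ in $\mathcal O$. For large $N$, it follows that on the support of $\phi$
\[
 u_h\le\hat u_h+[\gamma]_\ell(\chi_{A_t}-\chi_{A_0})+o(h^{3/2}).
\]
Moreover, $(u_h-\bar u,\phi)=(S(u_h-\bar u),-\Delta\phi)=o(h^{3/2})$. With Lemma \ref{lem_jump}, we obtain $(\chi_{A_t}-\chi_A,\phi)\ge-o(h^{3/2})$. By \eqref{eq_col},
\begin{equation}\label{eq_onesided}
 n^{-1/2}\sum_j\varphi(x^j)\,\psi\bigl(nf(x^j)+\tfrac12+t\bigr)\le C\kappa+o(1),
\end{equation}
uniformly in $n$ and $v$ as $N\to\infty$.

\emph{Step 2: Fourier expansion.}
We average \eqref{eq_onesided} over $v$ with the density $\zeta$ from Lemma \ref{lem_disc}. This multiplies the $k$th term of $\psi(x)=-\operatorname{Im}\sum_{k\ge1}\ee(kx)/(\pi k)$ by $\hat\zeta(k\kappa N^{-1/2})$, where $\hat\zeta(x):=\int\zeta(v)\ee(vx)\dd v$. Poisson summation gives
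\[
 \sum_j\varphi(x^j)\ee(knf(x^j))=n\sum_{m\in\Z}(-1)^m\int\varphi(x)\,\ee\bigl(n(kf(x)-mx)\bigr)\dd x .
\]
Let $J$ be a fixed compact interval in the range of $f'$ whose interior contains $f'(\operatorname{supp}\varphi)$. For $p\in J$ put
\[
 x_p:=(f')^{-1}(p),\qquad F(p):=f(x_p)-px_p,\qquad \varphi^*(p):=\varphi(x_p)|f''(x_p)|^{-1/2}.
\]
Then $F\in C^3(J)$ and $F''(p)=-1/f''(x_p)\ne0$. For $p=m/k\in J$, stationary phase for a $C^3$ phase shows that the integral equals
\[
 (nk)^{-1/2}\varphi^*(p)\,\ee\bigl(nkF(p)\pm\tfrac18\bigr)+O\bigl((nk)^{-1}\log(nk)\bigr).
\]
For the other $m$, two integrations by parts bound it by $C(n(k+|m|))^{-2}$. All remainders together contribute $O(N^{-1/2}\log^2N)$ to the average of \eqref{eq_onesided}. Hence
\begin{multline}\label{eq_dual}
 -\operatorname{Im}\sum_{k\ge1}\ \sum_{m/k\in J}\frac{(-1)^{k+m}}{k^{3/2}}\,\hat\zeta(k\kappa N^{-1/2})\,\varphi^*(m/k)\,\ee\bigl(nkF(m/k)\pm\tfrac18\bigr)\\
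 \le C\kappa+o(1).
\end{multline}

\emph{Step 3: averaging over $n$.}
Fix a reduced fraction $p_0=m_0/k_0$ such that $x_{p_0}$ lies in the interior of the small interval, and put $\vartheta:=k_0F(p_0)$. Let $P\ge0$ be a $1$-periodic trigonometric polynomial. Multiply \eqref{eq_dual} by $N^{-1}\zeta(n/N)P(n\vartheta)$ and sum over $n$.

Let $\mathcal R$ be the set of pairs $(k,m)$ such that $m/k\in J$ and $\dist(kF(m/k)+l\vartheta,\Z)\le1/k$ for some integer $l$ with $|l|\le\deg P$. The terms with $k>N^{2/3}$ contribute $o(1)$, since $\hat\zeta$ decays rapidly. By Poisson summation, $N^{-1}\sum_n\zeta(n/N)\ee(nx)=O(N^{-10})$ if $\dist(x,\Z)\ge N^{-2/3}$. So the other terms outside $\mathcal R$ contribute $o(1)$ as well. By \eqref{eq_bvv}, we have $\sum_{\mathcal R}k^{-3/2}<\infty$.

We let $N\to\infty$, using dominated convergence, and then $\kappa\to0$. With $\mathcal M$ denoting the Ces\`aro mean over $n$, we obtain
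\[
 -\operatorname{Im}\sum_{k,m}\frac{(-1)^{k+m}}{k^{3/2}}\,\varphi^*(m/k)\,\mathcal M\Bigl[P(n\vartheta)\,\ee\bigl(nkF(m/k)\pm\tfrac18\bigr)\Bigr]\le0 .
\]
Only pairs in $\mathcal R$ contribute to this sum, and $\mathcal R$ does not depend on $\varphi$.

\emph{Step 4: localization.}
Shrink the support of $\varphi$ to $x_{p_0}$, keeping $\varphi(x_{p_0})=1$. By dominated convergence, only the multiples of $(k_0,m_0)$ remain. Therefore $\mathcal M[P(n\vartheta)\Phi(n\vartheta)]\le0$, where
\[
 \Phi(x):=-\sum_{l\ge1}(-1)^{l(k_0+m_0)}\,l^{-3/2}\sin\bigl(2\pi lx\pm\tfrac\pi4\bigr)
\]
is continuous. This mean is an integral against the Haar measure of the closure of $\vartheta\Z$ in $\R/\Z$. The support of that measure contains $0$. Since $P\ge0$ is arbitrary, we get $\Phi(0)\le0$.

On the other hand, $\sum l^{-3/2}>0$ and $\sum(-1)^ll^{-3/2}<0$. Reduced fractions with either parity of $k_0+m_0$ are dense. So we can choose $p_0$ with $\Phi(0)>0$, which is a contradiction.
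\end{proof}

For an upper bound, we use van der Corput's estimate, see \cite{Kr}. If $\lambda\le|G''|\le C\lambda$ on an interval $I$ and $0<\lambda\le1$, then $\sum_{j\in I}\psi(G(j))=O(|I|\lambda^{1/3}+\lambda^{-1/2})$.

\begin{theorem}\label{thm_vdc}
Let $y_d$ be regular, and assume that the curvature of $\Gamma$ vanishes nowhere. Then $\|y_h-\bar y\|\le Ch^{4/3}$ on square grids.
\end{theorem}

\begin{proof}
By van der Corput's estimate with $\lambda=ch$, all partial sums of $\psi(nf(x^j)+\frac12+t)$ are $O(n^{2/3})$. For $\phi\in H^2(\Omega)$, both $\|\phi\|_{C^{0,1/2}}$ and the variation of $\varphi$ are bounded by $C\|\phi\|_{H^2}$. By partial summation, the expression in \eqref{eq_col} is bounded in absolute value by $C(|t|h+h^{4/3})\|\phi\|_{H^2}$.

We now use a smooth partition of unity near $\Gamma$. Taking $t=0$, Lemma \ref{lem_jump} gives $\|\hat e_h\|\le Ch^{4/3}$. Taking $t=\pm C'\theta_h/h$ with $C'$ large and subtracting gives $M(C\theta_h)\le Ch^{4/3}$. The claim follows from \eqref{eq_up}.
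\end{proof}

We close with two examples for binary controls. Let $g(0)=0$, $g(1)=1$, and $g=+\infty$ elsewhere, so that $L=\{1\}$.

Every smooth convex domain $A\Subset\Omega$ arises from a regular target with $\bar u=\chi_A$ almost everywhere. To see this, let $v:=S^2\chi_A\ge0$. By regularity for transmission problems, $v|_{\partial A}$ is smooth. Let $\phi_0\in C_c^\infty(\Omega)$ equal $1+v$ on $\partial A$. Let $\phi_1\in C_c^\infty(\Omega)$ be positive in $A$, nonpositive outside $A$, and negative on $\operatorname{supp}\phi_0\setminus\bar A$, with $\nabla\phi_1\ne0$ on $\partial A$. For large $K$, the function $\bar s:=\phi_0+K\phi_1-v$ exceeds $1$ in $A$, is less than $1$ outside $\bar A$, and has nonzero gradient on $\partial A$. So $y_d:=-\Delta(\phi_0+K\phi_1)$ is the desired target.

For the discs with center $(\frac12,\frac12)$ and radius $\varrho\in[\frac18,\frac14]$, all bounds in this construction can be chosen uniformly in $\varrho$. We denote the resulting targets by $y_d^\varrho$.

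\begin{theorem}\label{thm_gauss}
Consider this binary problem on square grids.
\begin{enumerate}
\item[(i)] There is a regular target with $\|y_h-\bar y\|\ge ch$ for all large odd $n$.
\item[(ii)] Let $1<\beta<2$. Suppose that for each $\varrho\in[\frac18,\frac14]$ and all $n\ge n_0$, some discrete minimizer for $y_d^\varrho$ satisfies $\|y_h-\bar y\|\le Ch^\beta$, with $C$ and $n_0$ independent of $\varrho$. Then, for every $\epsilon>0$,
\[
 \#\{k\in\Z^2:|k|\le R\}=\pi R^2+O(R^{2-\beta+\epsilon})\qquad(R\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A$ lie below the line $x_2=\frac34$, and let $\partial A$ contain a segment of this line. For odd $n$, all cell centers have distance at least $h/4$ from the line. Suppose that $\|y_h-\bar y\|\le c_0h$ with $c_0$ small, since otherwise there is nothing to prove. By \eqref{eq_amp} and \eqref{eq_split}, we have $u_h=\hat u_h$ in a fixed neighborhood of the midpoint of the segment. Let $\phi\ge0$ be a smooth bump function there, positive at the midpoint. As $|\psi(\frac34n+\frac12)|=\frac14$, formula \eqref{eq_col} gives
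\[
 ch\le|(u_h-\bar u,\phi)|\le C\bigl(\|y_h-\bar y\|+h^2\bigr).
\]

(ii) Every large $R$ can be written as $\varrho n$ with $n$ odd and $\varrho\in[\frac18,\frac14]$. The center of the disc is then the center of a cell, so
\[
 \int_\Omega(\hat u_h-\bar u)\dd x=h^2\bigl(\#\{k\in\Z^2:|k|\le R\}-\pi R^2\bigr).
\]
Testing with a fixed cutoff function bounds the left side in absolute value by $C\|\hat e_h\|$. By \eqref{eq_low}, we have $\|\hat e_h\|\le C(h^\beta+M(Ch^\beta))$. The cells counted in $M(Ch^\beta)$ correspond to points $k\in\Z^2$ with $\bigl||k|^2-R^2\bigr|\le CR^{2-\beta}$. An integer of size $O(R^2)$ has $O(R^\epsilon)$ representations as a sum of two squares. Hence $M(Ch^\beta)\le Ch^2R^{2-\beta+\epsilon}$, and the claim follows.
\end{proof}

By (i), the upper bound of Theorem \ref{thm_main} does not hold for every individual regular target. By (ii), proving every order below $3/2$ uniformly for the targets $y_d^\varrho$ is at least as hard as proving Hardy's conjectured bound $O(R^{1/2+\epsilon})$ in the Gauss circle problem.

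\end{document}
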